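# Fantastic Generalization Measures Must Know Where the Mistakes Are

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gastpar, Nachum, Shafer and Weinberger proved that, in the overparameterized setting, no algorithm-independent generalization bound is tight for all pairs of a learning algorithm and a distribution. We determine what such a bound can achieve on any one pair, even if it was designed for that pair. Our main result is a structure theorem. If a valid bound certifies error $t$ for a model, then a short description specifies a region of probability about $t$ that contains almost all of the model's mistakes. With $n$ examples and confidence $1-\delta$, the description has $O(n+n^2/\log(1/\delta))$ bits, whatever the size of the model. This count is optimal, and it is $O(n)$ for bounds with the usual dependence on $\delta$. We also show that every valid bound is matched by a sharpness bound with no complexity term, and that the best bound for a given pair is characterized by an optimal transport problem. As applications, we give conditions under which every valid bound is vacuous for an accurate neural network of arbitrary depth, and a similar result for a deterministic learner.

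## 1 Introduction

Margin, norm and VC bounds, including many of those studied by Jiang et al. [1], promise that with high probability over the training set $S$,
$$L_{\mathcal D}(h)\le b(h,S)\qquad\text{for every hypothesis }h. \tag{1}$$
Here $L_{\mathcal D}$ is the population loss. Such a bound is *algorithm-independent*: it inspects the model and the data, and it holds however the model was obtained.

Gastpar et al. [2] showed that in an overparameterized setting every such bound is loose for many (algorithm, distribution) pairs. As they point out, this says nothing about any particular pair. A bound might fail on most pairs and still be tight for the training procedure and data that one actually uses.

> **Question 1.** Fix a learning algorithm and a distribution. How small can a valid bound of the form (1) be on this pair, and what must be true of the models that it certifies?

The argument of [2] hides the target function from the bound. That is no longer possible when the distribution is fixed, since the bound may have the whole distribution built in. Its only obligation is to remain valid on other distributions.

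We show that this obligation is very restrictive. Consider a learner that knows the target on a huge domain with a uniform marginal, and flips each prediction independently with probability $1\%$. Its error is about $1\%$, yet every valid bound assigns it a value near $100\%$. The reason is that its mistakes could be anywhere, and a valid bound cannot limit the number of mistakes without limiting their location.

## 2 Our Contributions

Call $B(n,\delta)=n+n^2/\ln(1/\delta)$ the *budget* of a bound that uses $n$ examples and fails with probability $\delta$. Standard bounds depend on $\delta$ through a term $O(\sqrt{\ln(1/\delta)/n})$. Taking $\delta=e^{-\gamma n}$ changes such a bound by only $O(\sqrt\gamma)$, so its budget is effectively $O(n)$.

| Question | Answer | Result |
|---|---|---|
| Which models can receive a small bound? | Only those whose mistakes can be located with $O(B)$ bits | Theorem 1 |
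| Which models can receive a tight bound? | Only $e^{O(B)}$ essentially different ones | Corollary 1, Theorem 2 |
| What is the best bound for a given pair? | An optimal transport value | Theorem 3 |
| What follows for neural networks? | Rare mistakes are counted as certain | Theorem 4, Corollaries 2 and 3 |

Proofs are deferred to the appendices.

### 2.1 The Structure of Valid Bounds

**Theorem (Informal Version of Theorem 1).** *For every valid bound, every distribution and most samples $S$, there is a randomly drawn list of $e^{O(B)}$ regions with the following property. For each hypothesis $h$, with high probability the list includes a region of probability at most $b(h,S)+0.01$ that contains all the mistakes of $h$, apart from a set of probability $10^{-6}$.*

The constants are arbitrary. Nothing is assumed about the hypothesis class or the method by which the bound was proved, and the theorem extends to all bounded losses.

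### 2.2 The Best Bound for a Given Pair

**Theorem (Informal Version of Theorem 3).** *Let an adversary correlate the learner's randomness with a fresh test set, without changing the law of either. No valid bound is appreciably smaller than the test loss that the adversary can force on $O(B)$ examples. Conversely, if the learner leaves $M$ examples unread, some valid bound matches the loss that the adversary can force on $M$ examples.*

No constant factor is lost in the value of the bound.

## 3 Related Work

The works [2, 3, 4] ask for accuracy over a whole family of distributions. Talwar [5] characterizes the distributions on which every predictor can be evaluated from its outputs on a sample that may have been used in training. Our bounds may inspect the entire model, and they need to be small only on one pair.

Nagarajan and Kolter [6] and Glasgow et al. [7] construct problems on which uniform convergence bounds fail. Bartlett and Long [8] show that bounds depending on the model and the sample size, under a mild monotonicity condition, are sometimes loose for least-norm interpolation. Corollary 3 is in the spirit of these results. Theorems 1 and 3 cover all learners and all distributions.

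Lemma 1 is the resampling argument of distribution-free inference, as in Barber [9]. Lemma 2 is a quantitative, one-sided converse to the law of large numbers with bracketing. A qualitative converse for universal Glivenko–Cantelli classes is due to van Handel [10]. The proof of Lemma 2 steers a Doob martingale one coordinate at a time, a device also used in [11]. The word *container* comes from combinatorics [12, 13]. The coupling value in Section 6 is an analogue of Fernique's functional for Gaussian processes.

## 4 Preliminaries

Let $\mathcal Z=\mathcal X\times\mathcal Y$, let $\mathcal H$ be a hypothesis class, and let $\ell:\mathcal H\times\mathcal Z\to[0,1]$ be a loss. We write $L_{\mathcal D}(h)$ and $L_S(h)$ for the population and empirical losses. For the $0$–$1$ loss, $\mathrm{Err}(h)=\{(x,y):h(x)\ne y\}$. The standard normal distribution function is $\Phi$. Spaces are finite in Section 6. Elsewhere they are arbitrary, and we assume that the suprema we write are measurable.

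**Definition 1 (valid bound).** A function $b:\mathcal H\times\mathcal Z^n\to[0,1]$ is *$(n,\delta)$-valid* if, for every distribution $\mathcal D$, (1) holds with probability at least $1-\delta$ over $S\sim\mathcal D^n$.

This is equivalent to requiring the bound to hold for every algorithm, as in [2], because an algorithm can output a violating hypothesis whenever there is one. Our lower bounds use validity only for empirical distributions of samples from $\mathcal D$. These are realizable whenever $\mathcal D$ is.

**Definition 2 (profile).** A *profile* for $\mathcal D$ is a function $\psi:\mathcal Z\to\mathbb R$ with $\mathbb E_{\mathcal D}\psi=0$ and $\sup\psi-\inf\psi\le1$. Its *container* at level $t\ge0$ is $C_{\psi,t}=\{z:t+\psi(z)\ge1\}$.

If the container is nonempty then $t+\psi\ge0$ everywhere. Markov's inequality therefore gives
$$\mathcal D(C_{\psi,t})\le t. \tag{2}$$

Our results have a free integer parameter $M\ge1$. Throughout,
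$$\varepsilon=\frac nM+\frac1{2\sqrt M},\qquad \beta=2\delta\,e^{n^2/(2M)}. \tag{3}$$
If $M\ge B(n,\delta)/\gamma$ with $\gamma\le 1$, then $\varepsilon\le\gamma+1/(2\sqrt n)$ and $\beta\le2\sqrt\delta$.

## 5 Every Valid Bound Locates the Mistakes

**Theorem 1.** *Let $b$ be $(n,\delta)$-valid, let $\mathcal D$ be any distribution, and let $M\ge1$. With probability at least $1-\beta$ over $S\sim\mathcal D^n$, there is a probability distribution $\pi_S$ over profiles with the following property. For every $h\in\mathcal H$ and $\eta\in(0,1)$, the profiles $\psi$ that satisfy*
$$\mathcal D\big\{z:\ \ell(h,z)>b(h,S)+\varepsilon+\psi(z)\big\}\le\eta \tag{4}$$
*have $\pi_S$-probability at least $\eta^M/M$.*

*For the $0$–$1$ loss, (4) implies $\mathcal D(\mathrm{Err}(h)\setminus C_{\psi,t})\le\eta$ for every $t\ge b(h,S)+\varepsilon$.*

*If $2\le|\mathcal Z|<\infty$, then for the same samples $S$ there is a list $\Psi_S$ of at most $|\mathcal Z|^M$ profiles such that every $h$ has some $\psi\in\Psi_S$ with $\ell(h,\cdot)\le b(h,S)+\varepsilon+\psi$ everywhere.*

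We say that $\psi$ *covers* $h$ when (4) holds. A list of $\lceil sM\eta^{-M}\rceil$ independent draws from $\pi_S$ covers any given $h$ with probability at least $1-e^{-s}$. An entry of this list is named by about $M\log_2(1/\eta)$ bits. For finite $\mathcal H$, the choice $s=\ln(2|\mathcal H|)$ yields one list that covers all hypotheses, at a cost of $O(\log\log|\mathcal H|)$ further bits.

When the bound is tight, the container nearly equals the error set, so it describes the model itself.

**Corollary 1.** *Let $S$ satisfy the conclusion of Theorem 1, and let $\gamma,\eta\in(0,1)$. The loss functions of all hypotheses with $b(h,S)\le L_{\mathcal D}(h)+\gamma$ can be covered by at most $2M\eta^{-M-1}$ balls of radius $2\gamma+2\varepsilon+9\eta$ in $L^1(\mathcal D)$.*

In binary classification this distance is the probability of disagreement. The next theorem shows that the exponent has the right order.

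**Theorem 2.** *For every $\gamma\in(0,1)$ there is $c>0$ as follows. Let $e^{-cn}\le\delta\le1/3$ and $d\le cn^2/\ln(1/\delta)$. Let $\mathcal H=\{\pm1\}^{[d]}$ with the $0$–$1$ loss, and let $\mathcal D$ be uniform on $[d]\times\{1\}$. There is an $(n,\delta)$-valid bound that, with probability at least $1-\delta$ over $S\sim\mathcal D^n$, satisfies $b(h,S)\le L_{\mathcal D}(h)+\gamma$ for all $h$. Covering these hypotheses requires at least $e^{d/8}$ balls of radius $1/4$.*

### 5.1 Discussion of Theorem 1

**Comparison with uniform tightness.** Take a shattered set of size $d$ with the uniform marginal, as in Theorem 2 of [2]. That theorem shows that a bound fails on a constant fraction of pairs. Suppose $d$ is at least a large constant multiple of the budget. Corollary 1 then shows that, for every target function and most samples, the bound is $0.01$-tight on only an $e^{-\Omega(d)}$ fraction of the labelings.

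**A converse.** For finite $\mathcal Z$, the list $\Psi_S$ recovers the bound by a single union bound. Given a further sample $T$ of size $N$, put $r=\sqrt{\ln(|\Psi_S|/\delta)/(2N)}$ and consider
$$\min_{\psi\in\Psi_S}\Big\{\max_z\big(\ell(h,z)-\psi(z)\big)+\frac1N\sum_{z\in T}\psi(z)\Big\}+r .$$
By Hoeffding's inequality this is valid for every distribution. Under $\mathcal D$, with probability at least $1-\beta-\delta$, it is at most $b(h,S)+\varepsilon+2r$ for all $h$.

**Compression.** Non-vacuous bounds for large networks have been obtained by compressing them [14]. Our results show that a form of compression is necessary. A small bound compresses a superset of the mistakes, and a tight bound compresses the classifier. The code may depend on $S$ and $\mathcal D$, so what is limited is the variation among the models certified on the same sample.

## 6 The Best Bound is a Sharpness Bound

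Let $\mathcal A$ be a randomized learner that reads $k$ examples.

**Definition 3 (coupled test loss).** Let $V_M(\mathcal A,\mathcal D)$ be the maximum of $\mathbb E\,L_T(h)$ over all joint laws of $(S_0,T,h)$ in which $(S_0,T)\sim\mathcal D^k\times\mathcal D^M$ and, given $S_0$, $h$ has the law of $\mathcal A(S_0)$.

The independent coupling gives the expected population loss. Thus $V_M$ measures the further damage that can be done by choosing the seed after seeing the test set, while keeping the seed's distribution unchanged.

For any rule that assigns to $S_0$ a function $\phi:\mathcal H\to\mathbb R\cup\{\infty\}$, not identically $\infty$, define
$$b_\phi\big(h,(S_0,T)\big)=\min\Big\{1,\ \phi(h)+\max_{h'}\big(L_T(h')-\phi(h')\big)+\sqrt{\tfrac{\ln(1/\delta)}{2|T|}}\Big\}. \tag{5}$$
Suppose $\phi$ is zero on a ball and infinite outside it. Then, up to the confidence term, (5) is the largest empirical loss on the ball, which is the quantity behind worst-case sharpness [15]. We therefore call (5) a *sharpness bound*. It has no complexity term.

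**Theorem 3.** *Every sharpness bound is $(|S_0|+|T|,\delta)$-valid. Let $S\sim\mathcal D^n$, and let $h$ be the output of $\mathcal A$ on the first $k\le n$ examples.*

1. *Every $(n,\delta)$-valid bound satisfies, for every $M$,*
$$\mathbb E\,b(h,S)\ge V_M(\mathcal A,\mathcal D)-n/M-\beta/2 .$$
2. *If $n>k$, some $(n,\delta)$-valid sharpness bound satisfies*
$$\mathbb E\,b_\phi(h,S)\le V_{n-k}(\mathcal A,\mathcal D)+\sqrt{\tfrac{\ln(1/\delta)}{2(n-k)}} .$$
3. *For every $(n,\delta)$-valid $b$ there is a sharpness bound on $n+M$ examples with the following property. Under every distribution, with probability at least $1-\beta/2$, all $h'\in\mathcal H$ satisfy*
$$b_\phi(h',(S,T))\le b(h',S)+n/M+\sqrt{\ln(1/\delta)/(2M)} .$$

For example, let $n=2k$ and $\delta=e^{-\gamma^2n}$. The smallest expected value of a valid bound on the pair $(\mathcal A,\mathcal D)$ lies between
$$V_{\lceil n/\gamma^2\rceil}-\gamma^2-e^{-\gamma^2n/2}\qquad\text{and}\qquad V_{n/2}+\gamma .$$
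This answers the first half of Question 1, up to a constant factor in the sample size.

## 7 Valid Bounds Count Rare Mistakes as Certain

We now use the $0$–$1$ loss. Say that a learned classifier has a *free Gaussian block* if
$$h(x)=F\big(x,\Gamma u(x)\big), \tag{6}$$
where $u(x)$ is a unit vector and $\Gamma$ is a matrix of independent standard Gaussians that is independent of $(S,F,u)$. The function $F$ is arbitrary.

Any feedforward network with fresh Gaussian noise in a fully connected layer has this form. Examples are a draw from an isotropic Gaussian PAC-Bayes posterior and the last iterate of noisy gradient descent. In these cases the bound may have the initialization built in.

Ordinary SGD from a Gaussian initialization also gives (6). It accesses an initial weight matrix $W_0$ only through products $W_0v$ and $W_0^\top v'$. Given the results, $W_0$ is a known matrix plus a multiple of $\Pi'\Gamma\Pi$, where $\Pi$ and $\Pi'$ project away from the queried vectors. This is the standard Gaussian conditioning argument [16]. The vector $u(x)$ is the input to that layer, projected by $\Pi$ and normalized.

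**Theorem 4.** *Let $b$ be $(n,\delta)$-valid, let $S\sim\mathcal D^n$, let $h$ have the form (6), and let $\alpha,\gamma\in(0,1)$. Let $R\subseteq\mathcal Z$ be a set determined by $(S,F,u)$ such that*

1. *$\mathbb P_\Gamma(h(x)\neq y)\ge\alpha$ for every $(x,y)\in R$, and*
2. *$\big\|\mathbb E_{\mathcal D}[\mathbf 1_R\,uu^\top]\big\|_{\rm op}\le\lambda:=\dfrac{\alpha\gamma}{2M\ln(60/(\alpha\gamma))}$.*

*Then $b(h,S)\ge\mathcal D(R)-\gamma-\varepsilon$ with probability at least $1-\beta-e^{-M}$.*

Item 2 asks that the effective dimension of the features be large compared with the budget. An example that is misclassified in $1\%$ of runs is then charged as if it were always misclassified. The learner in the introduction is the case in which $u(x)$ is the standard basis vector indexed by $x$.

### 7.1 Two Explicit Consequences

In this subsection $y$ is a uniform sign and $x\sim\mathcal N(y\mu,I_d)$. Limits are taken with $n\to\infty$, $\delta\to0$ and $d/B(n,\delta)\to\infty$, and $K>0$ is fixed.

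Consider a binary classifier $h(x)=f(Wx)$, where $f$ is any trainable network and $W$ starts at an independent matrix $W_0$ with i.i.d. $\mathcal N(0,1/d)$ entries. Train it by GD or SGD, with any loss, step sizes, momentum and number of steps, and without weight decay on $W$.

**Corollary 2.** *If the trained first layer satisfies $\|W\mu\|\le K$ with probability tending to one, then every $(n,\delta)$-valid bound satisfies*
$$\mathbb E\,b(h,S)\ge1-2\,\mathbb E\,L_{\mathcal D}(h)-o(1).$$

So an accurate network receives a nearly maximal bound. The proof does not linearize training, and the upper layers may move arbitrarily far.

A deterministic learner has no seed, but part of its training set can play that role. Call a family of $(m,\delta)$-valid bounds $b_m$ *monotone* if $m\,b_m(h,S)$ never decreases when an example is appended to $S$. This includes every bound of the form
$$\min\Big\{1,\ \frac1m\sum_{z\in S}\ell'(h,z)+\sqrt{c(h,\delta)/m}\Big\}$$
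with $\ell'\ge0$, whatever the complexity measure $c$.

**Corollary 3.** *Let $\|\mu\|^2=K\sqrt{d/n}$ and $h(x)=\operatorname{sign}\langle\sum_{i\le n}y_ix_i,x\rangle$, which is the result of one gradient step from zero on the logistic loss. Then $L_{\mathcal D}(h)\to\Phi(-K)$ in probability, while $b_n(h,S)\to1$ in probability for every monotone family of valid bounds.*

## 8 Conclusions

The limitation found in [2] persists when uniform tightness is given up. On each single distribution, an algorithm-independent bound can certify only models whose mistakes can be located with about $B(n,\delta)$ bits, and Theorem 3 identifies the best value that it can report.

Our corollaries verify the conditions of Theorem 4 only when the input dimension exceeds the sample size. For hidden layers of practical networks, these conditions concern the spectrum of the learned features and the variation between runs, and we have not established them. Guarantees that use the law of the learner's randomness lie outside Definition 1, as do bounds that assume the data distribution has no atoms. When Theorem 4 applies with $\mathcal D(R)$ near one, a non-vacuous guarantee has to use information about the algorithm or the distribution.

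## Appendix A. Proofs of Theorem 1 and Corollary 1

The first lemma shows that a valid bound also controls the loss on a fresh sample, simultaneously for all hypotheses.

**Lemma 1.** *If $b$ is $(n,\delta)$-valid and $(S,T)\sim\mathcal D^n\times\mathcal D^M$, then*
$$\mathbb P\big(\exists h:\ L_T(h)>b(h,S)+n/M\big)\le\beta/2 .$$

*Proof.* Draw $U=(z_1,\dots,z_{n+M})\sim\mathcal D^{n+M}$ and independent uniform indices $I_1,\dots,I_n\in[n+M]$. Put $S=(z_{I_1},\dots,z_{I_n})$. Given $U$, this is an i.i.d. sample from the empirical distribution of $U$. By validity, the event
$$E=\{\exists h:\ L_U(h)>b(h,S)\}$$
has probability at most $\delta$.

Since $1-a\ge e^{-a/(1-a)}$ for $0\le a<1$, the indices are distinct with probability
$$\prod_{i=0}^{n-1}\Big(1-\frac i{n+M}\Big)\ge e^{-n^2/(2M)} .$$
Condition on distinctness. Then $E$ has probability at most $\beta/2$, and $S$ and the remaining examples $T$ have law $\mathcal D^n\times\mathcal D^M$. The claim follows from $L_U\ge\frac M{n+M}L_T\ge L_T-n/M$. ∎

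The second lemma turns control of sample averages into control of individual losses.

**Lemma 2.** *Let $\phi:\mathcal H\to[0,1]$, and define*
$$G(z_1,\dots,z_M)=\sup_h\sum_{i=1}^M\big(\ell(h,z_i)-\phi(h)\big).$$
*Suppose $\mathbb E\,G\le M\varepsilon$ under $\mathcal D^M$. Then there is a distribution $\pi$ over profiles such that, for all $h$ and $\eta\in(0,1)$,*
$$\pi\Big\{\psi:\ \mathcal D\{\ell(h,\cdot)>\phi(h)+\varepsilon+\psi\}\le\eta\Big\}\ge\eta^M/M .$$
*If $2\le|\mathcal Z|<\infty$, there is also a list of at most $|\mathcal Z|^M$ profiles such that each $h$ satisfies $\ell(h,\cdot)\le\phi(h)+\varepsilon+\psi$ everywhere, for some $\psi$ in the list.*

*Proof.* Let $G_i(z_1,\dots,z_i)$ be the integral of $G$ over its last $M-i$ arguments with respect to $\mathcal D$. Given $z_1,\dots,z_{i-1}$, set
$$\psi_i(z)=G_i(z_1,\dots,z_{i-1},z)-G_{i-1}(z_1,\dots,z_{i-1}).$$
This function has mean zero. Changing one argument changes $G$ by at most $1$, so $\psi_i$ is a profile. Let $\pi$ be the law of $\psi_I$, where $(z_1,\dots,z_M)\sim\mathcal D^M$ and $I$ is independent and uniform in $[M]$.

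The sum $\sum_i\psi_i(z_i)$ telescopes to $G-\mathbb EG$. Hence, for every $h$ and every sequence $z_1,\dots,z_M$,
$$\sum_{i=1}^M\big(\ell(h,z_i)-\psi_i(z_i)\big)=\sum_{i=1}^M\ell(h,z_i)-G+\mathbb EG\le M\big(\phi(h)+\varepsilon\big). \tag{7}$$

Fix $h$ and $\eta$, and define the quantile
$$\tau_i=\inf\big\{\tau:\ \mathcal D\{\ell(h,\cdot)-\psi_i>\tau\}\le\eta\big\}.$$
It depends only on $z_1,\dots,z_{i-1}$, and
$$\mathcal D\{\ell(h,\cdot)-\psi_i>\tau_i\}\le\eta\le\mathcal D\{\ell(h,\cdot)-\psi_i\ge\tau_i\}. \tag{8}$$

By the second inequality in (8) and successive conditioning, with probability at least $\eta^M$ we have $\ell(h,z_i)-\psi_i(z_i)\ge\tau_i$ for all $i$. On this event, (7) gives an index $i$ with $\tau_i\le\phi(h)+\varepsilon$. By the first inequality in (8), that $\psi_i$ has the required property. The index $I$ selects it with probability $1/M$.

For finite $\mathcal Z$, list all the functions $\psi_i$. There are at most $\sum_{j<M}|\mathcal Z|^j\le|\mathcal Z|^M$ of them. Given $h$, choose each $z_i$ in turn to maximize $\ell(h,\cdot)-\psi_i$. By (7), one of these maxima is at most $\phi(h)+\varepsilon$. ∎

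**Proof of Theorem 1.** Define $G$ using $\phi=b(\cdot,S)$. Lemma 1 says that $\mathbb P_{S,T}(G(T)>n)\le\beta/2$. By Markov's inequality, with probability at least $1-\beta$ over $S$ we have $\mathbb P_T(G\le n)\ge1/2$.

Fix such an $S$. The Efron–Stein inequality for bounded differences gives $\operatorname{Var}G\le M/4$. A mean is within one standard deviation of any median, so
$$\mathbb EG\le n+\sqrt M/2=M\varepsilon .$$
Lemma 2 now supplies $\pi_S$ and $\Psi_S$.

For the $0$–$1$ loss, an error point outside the exceptional set in (4) satisfies $1\le t+\psi(z)$, so it belongs to $C_{\psi,t}$. ∎

**Proof of Corollary 1.** Suppose $b(h,S)\le L_{\mathcal D}(h)+\gamma$ and $\psi$ covers $h$. Put $g=b(h,S)+\varepsilon+\psi$ and $\ell_h=\ell(h,\cdot)$. Since $\psi\ge-1$, we have $\ell_h-g\le2$, and this difference is positive with probability at most $\eta$. Therefore
$$\|g-\ell_h\|_1=\mathbb E(g-\ell_h)+2\,\mathbb E(\ell_h-g)_+\le\gamma+\varepsilon+4\eta .$$

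Divide the hypotheses in the statement into at most $2/\eta$ groups, such that $b(\cdot,S)$ varies by at most $\eta$ within each group. Two members of a group that share a covering profile are within distance $\rho=2\gamma+2\varepsilon+9\eta$.

Consider a family with all pairwise distances greater than $\rho$. Its members in one group have disjoint sets of covering profiles, each of $\pi_S$-probability at least $\eta^M/M$. So the family has at most $(2/\eta)M\eta^{-M}$ members. A maximal such family gives the required cover. ∎

## Appendix B. Proof of Theorem 2

We use the uniformity test of [17]. Given at least $C\rho^{-2}\big(\sqrt{d\ln(1/\delta)}+\ln(1/\delta)\big)$ samples from a distribution on $[d]$, where $C$ is an absolute constant, it accepts the uniform distribution with probability at least $1-\delta$. It rejects each distribution at total variation distance at least $\rho$ from uniform with probability at least $1-\delta$.

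For small $c$, our $n$ examples suffice for $\rho=\gamma/2$, and $e^{-\gamma n/2}\le\delta$. Say that $S$ *passes* if all its labels equal $1$ and the test accepts its inputs. Set $b(h,S)=\min\{1,L_{\mathcal D}(h)+\gamma\}$ if $S$ passes, and $b(h,S)=1$ otherwise.

Let $\mathcal D'$ be any distribution. If it is within total variation distance $\gamma$ of $\mathcal D$, the bound always holds. Otherwise, either the label $-1$ has probability more than $\gamma/2$, or the marginal is more than $\gamma/2$ from uniform. In both cases a sample from $\mathcal D'$ passes with probability at most $\delta$. Thus $b$ is valid. A sample from $\mathcal D$ passes with probability at least $1-\delta$.

By Hoeffding's inequality, a ball of radius $1/4$ contains at most an $e^{-d/8}$ fraction of $\mathcal H$. ∎

## Appendix C. Proof of Theorem 3

**Validity.** Fix a distribution $\mathcal D'$ and condition on $S_0$. Let $h^*$ maximize $L_{\mathcal D'}-\phi$, and let $r=\sqrt{\ln(1/\delta)/(2|T|)}$. Hoeffding's inequality for the single hypothesis $h^*$ gives $L_{\mathcal D'}(h^*)\le L_T(h^*)+r$ with probability at least $1-\delta$. In that case every $h$ satisfies
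$$L_{\mathcal D'}(h)-\phi(h)\le L_{\mathcal D'}(h^*)-\phi(h^*)\le\max_{h'}\big(L_T(h')-\phi(h')\big)+r .$$

**Item 1.** Take an optimal joint law in Definition 3, and extend $S_0$ to $S$ by $n-k$ independent examples. Then $(S,h)$ has the law in the statement, and $(S,T)\sim\mathcal D^n\times\mathcal D^M$. The event in Lemma 1 concerns all hypotheses at once, so $b(h,S)\ge L_T(h)-n/M$ except with probability $\beta/2$. Take expectations.

**Item 2.** Let $M=n-k$, fix $S_0$, and let $Q$ be the law of $\mathcal A(S_0)$. By linear programming duality for the transport problem, the maximum of $\mathbb E\,L_T(h)$ over couplings of $Q$ and $\mathcal D^M$ equals
$$\min_{\phi}\Big\{\mathbb E_{h\sim Q}\,\phi(h)+\mathbb E_{T\sim\mathcal D^M}\max_{h'\in\operatorname{supp}Q}\big(L_T(h')-\phi(h')\big)\Big\}.$$
Choose a minimizer, extend it by $\infty$ outside $\operatorname{supp}Q$, and use it in (5). Averaging over $S_0$ gives the claim.

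**Item 3.** Use (5) with $S_0=S$ and $\phi=b(\cdot,S)$, and apply Lemma 1. ∎

## Appendix D. Proofs for Section 7

We use the Gaussian form of the geometric Brascamp–Lieb inequality [18]. If unit vectors $u_i$ and weights $c_i\ge0$ satisfy $\sum_ic_iu_iu_i^\top\preceq I$, then all nonnegative measurable functions $f_i$ satisfy
$$\mathbb E\prod_if_i(\Gamma u_i)^{c_i}\le\prod_i\big(\mathbb Ef_i(\Gamma u_i)\big)^{c_i}. \tag{9}$$
The usual statement assumes equality in the matrix condition. The version above follows by adding terms with $f_i\equiv1$.

**Proof of Theorem 4.** Fix a sample $S$ satisfying the conclusion of Theorem 1, and fix $F$ and $u$. Put $t=\mathcal D(R)-\gamma$ and $\eta=\alpha\gamma/8$. We may assume $t\ge0$.

*A fixed container rarely works.* Let $\mathcal D(C)\le t$, so that $A=R\setminus C$ has probability at least $\gamma$. Let $X=\mathcal D(\mathrm{Err}(h)\cap A)$. We claim that
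$$\mathbb E_\Gamma\,e^{-X/\lambda}\le\exp\big(-(1-e^{-1})\alpha\gamma/\lambda\big). \tag{10}$$

To prove it, draw $z_i=(x_i,y_i)$, $i\le N$, independently from $\mathcal D$. Let $\lambda_N$ be the larger of $\lambda$ and $\|N^{-1}\sum_i\mathbf 1_R(z_i)u(x_i)u(x_i)^\top\|_{\rm op}$. Apply (9) with
$$u_i=u(x_i),\qquad c_i=\frac{\mathbf 1_A(z_i)}{N\lambda_N},\qquad f_i(v)=\exp\big(-\mathbf 1\{F(x_i,v)\ne y_i\}\big).$$
For $z_i\in A$, Item 1 gives $\mathbb Ef_i(\Gamma u_i)\le e^{-(1-e^{-1})\alpha}$. By Item 2, $\lambda_N\to\lambda$ almost surely. The law of large numbers and bounded convergence now give (10).

Since $1-e^{-1}-1/8>1/2$, Markov's inequality yields
$$\mathbb P_\Gamma\big(\mathcal D(\mathrm{Err}(h)\setminus C)\le\eta\big)\le\mathbb P_\Gamma(X\le\eta)\le e^{-\alpha\gamma/(2\lambda)}=(\alpha\gamma/60)^M. \tag{11}$$

*There are too few containers.* Let $E$ be the set of $\Gamma$ for which $b(h,S)+\varepsilon\le t$. Draw $\psi\sim\pi_S$ independently of $\Gamma$, and consider the event
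$$\mathcal D(\mathrm{Err}(h)\setminus C_{\psi,t})\le\eta .$$
By Theorem 1, its probability is at least $\mathbb P(E)\,\eta^M/M$. By (2) and (11), its probability is at most $(\alpha\gamma/60)^M$. Hence
$$\mathbb P(E)\le M(8/60)^M\le Me^{-2M}\le e^{-M}. \qquad ∎$$

In both corollaries we fix $\gamma\in(0,1/2)$ and take $M=\lceil B(n,\delta)/\gamma\rceil$. Then $\varepsilon\le\gamma+o(1)$, $\beta\to0$ and $M=o(d)$.

**Proof of Corollary 2.** Let $\Pi$ project onto the orthogonal complement of $\mu,x_1,\dots,x_n$. Training depends on $W_0$ only through the vectors $W_0x_i$, and the rows of every update lie in the span of the $x_i$. We can therefore write
$$W=W(I-\Pi)+d^{-1/2}\,\Gamma\Pi ,$$
where $\Gamma$ is independent of $S$, the trained $f$, and $W(I-\Pi)$. This is (6) with $u(x)=\Pi x/\|\Pi x\|$.

Under $\mathcal D$, the vector $\Pi x$ is a standard Gaussian in dimension at least $d-n-1$. Thus $\|\mathbb E\,uu^\top\|_{\rm op}\le1/(d-n-1)$, and Item 2 of Theorem 4 eventually holds for any fixed $\alpha$.

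Let $q(z)=\mathbb P_\Gamma(h(x)\neq y)$. Associate with $z=(x,y)$ the example $z'=(x',-y)$, where $x'=x-2y\mu$. The map $z\mapsto z'$ preserves $\mathcal D$, and $\Pi x'=\Pi x$. The vector $W\mu$ does not depend on $\Gamma$. If $\|W\mu\|\le K$, set
$$R=\{z:\ q(z')\le1/2,\ \|\Pi x\|\ge\sqrt d/2\},$$
and otherwise set $R=\varnothing$. Markov's inequality gives $\mathbb E\,\mathcal D(R)\ge1-2\,\mathbb EL_{\mathcal D}(h)-o(1)$.

Let $z\in R$. Over $\Gamma$, the vectors $Wx$ and $Wx'$ are isotropic Gaussians with a common standard deviation of at least $1/2$, and their means are at most $2K$ apart. The set $\{v:f(v)=-y\}$ has probability at least $1/2$ under the law of $Wx'$. By the Neyman–Pearson lemma, it has probability at least $\Phi(-4K)$ under the law of $Wx$.

So Theorem 4 applies with $\alpha=\Phi(-4K)$, and gives $\mathbb E\,b(h,S)\ge\mathbb E\,\mathcal D(R)-2\gamma-o(1)$. Let $\gamma\to0$. ∎

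**Proof of Corollary 3.** The vector $w=\sum_iy_ix_i$ has law $\mathcal N(n\mu,nI_d)$. Since $d/n\to\infty$, we have $\langle w,\mu\rangle/\sqrt{nd}\to K$ and $\|w\|/\sqrt{nd}\to1$ in probability. Hence
$$L_{\mathcal D}(h)=\Phi\big(-\langle w,\mu\rangle/\|w\|\big)\to\Phi(-K).$$

Let $k=\lceil\gamma n\rceil$, let $S_0$ consist of the first $n-k$ examples, and let $\Pi$ project away from $\mu$. Separating the noise in the last $k$ examples gives $w=\bar w+\sqrt k\,\Pi g$, where $g$ is a standard Gaussian independent of $(S_0,\bar w)$. This is (6) for the sample $S_0$, with $\Gamma=g^\top$ and $u(x)=\Pi x/\|\Pi x\|$. Here $\|\mathbb E\,uu^\top\|_{\rm op}=1/(d-1)$.

For a fresh $x$, we have $\mathbb E\langle\bar w,x\rangle^2\le\mathbb E\langle w,x\rangle^2=(K^2+1+o(1))\,nd$. Put $K'=(K+2)/\gamma$ and
$$R=\{z:\ |\langle\bar w,x\rangle|\le K'\sqrt{nd},\ \|\Pi x\|\ge\sqrt d/2\}.$$
Eventually $\mathbb E[1-\mathcal D(R)]\le\gamma^2$, so $\mathcal D(R)\ge1-\gamma$ with probability at least $1-\gamma$. Each point of $R$ is misclassified with probability
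$$\Phi\Big(-\frac{y\langle\bar w,x\rangle}{\sqrt k\,\|\Pi x\|}\Big)\ge\Phi\big(-2K'/\sqrt\gamma\big).$$

Theorem 4, applied to $b_{n-k}$, gives $b_{n-k}(h,S_0)\ge1-3\gamma-o(1)$ with probability at least $1-\gamma-o(1)$. By monotonicity, $b_n(h,S)\ge(1-k/n)\,b_{n-k}(h,S_0)$. Let $\gamma\to0$. ∎
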